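\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\ve{\varepsilon}
\def\ef{\mathcal{F}}
\def\ee{\mathbb{E}}
\def\er{\mathbb{R}}
\def\prob{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\cA{\mathcal{A}}
\newcommand\ind[1]{1_{\{#1\}}}

\begin{document}

\title{Attainment of finite values in undiscounted optimal stopping\\ of L\'evy-driven Ornstein--Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an undiscounted stopping problem with an unbounded reward has an optimal stopping time as soon as its value is finite. We answer this for one-dimensional L\'evy-driven Ornstein--Uhlenbeck processes $(X_t)$. On a finite interval, every continuous reward that is bounded from below and has a finite value function admits an optimal stopping time if and only if the moment generating function of $X_1$ has a closed domain. The answer is therefore positive for Gaussian, stable and inverse Gaussian invariant laws, and negative for gamma laws. If the domain is closed and the noise has a Gaussian component or bounded variation, finiteness also implies continuity of the value function for all shorter horizons. For an ergodic process and a running reward of negative mean, the same criterion governs the infinite interval. It decides whether finiteness of the finite horizon values, together with their integrability under the invariant law, always gives a finite value and an optimal stopping time from almost every starting point.
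\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(L_t)$ be a real, non-deterministic L\'evy process with L\'evy measure $\nu$, and let $(X_t)$ solve
\begin{equation}\label{eqn:OU}
dX_t=-X_t\,dt+dL_t .
\end{equation}
Any other positive speed of mean reversion reduces to this one by a linear change of time. For a bounded continuous function $f$ and a continuous function $g$ put
\[
J(x,\tau)=\ee^x\Big\{\int_0^\tau f(X_s)ds+g(X_\tau)\Big\}.
\]
We are interested in the undiscounted stopping problems
\begin{equation}\label{eqn:values}
w_T(x)=\sup_{\tau\le T}J(x,\tau),\qquad w(x)=\sup_\tau\liminf_{T\to\infty}J(x,\tau\wedge T).
\end{equation}

Palczewski and Stettner \cite{PS16} studied \eqref{eqn:values} for Feller processes and unbounded $g$. They proved that $w_T$ is continuous and attained under their assumption $(B)_T$: the variable $\sup_{t\le T}|g(X_t)|$ is uniformly integrable for starting points in small balls. They also noticed that continuity needs only a weaker assumption $(B')_T$, which asks the same of the family $\{g(X_\tau):\tau\le T\}$. The least that one can ask of this family is to be bounded in $L^1$. When $g$ is bounded from below, that just says that $w_T$ is finite. Our question is whether anything more has to be assumed.

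The answer depends only on the interval
\begin{equation}\label{eqn:Theta}
\Theta=\Big\{\theta\in\er:\ \int_{|z|>1}\frac{e^{\theta z}}{|z|}\,\nu(dz)<\infty\Big\}.
\end{equation}
This is the domain of the moment generating function of $X_1$, and of the invariant law $\mu$ when there is one. If $\Theta$ is closed, boundedness in $L^1$ from every starting point implies uniform integrability, and the usual hitting time is optimal. No growth or shape condition on $g$ is involved. If $\Theta$ is not closed, there is a smooth positive convex reward whose value function is finite and smooth, but is not attained from any starting point for any positive horizon. For example, $\Theta$ is closed when the jumps are bounded and when $\mu$ is stable or inverse Gaussian. When $L$ is a compound Poisson process with gamma distributed jumps, $\Theta$ is closed exactly if the shape parameter is less than one. In particular, attainment fails for exponential jumps, that is, for a gamma invariant law.

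Standard existence theorems assume that the supremum of the reward is integrable \cite{PeSh}, or that the reward process is of class (D) \cite{EK}. The later work \cite{JS} on unbounded terminal costs keeps a condition on the supremum. The closest result to ours that we know is due to Berger, K\"uhn and Schilling \cite{BKS}. For a L\'evy process and a locally bounded submultiplicative function $g$, they show that boundedness in $L^1$ over stopping times, uniform integrability and integrability of the supremum on bounded intervals are equivalent. They also extend their method to additive processes. For general rewards of the process \eqref{eqn:OU} these three properties are distinct (Proposition \ref{prop:counter} and Remark \ref{rem:cauchy}), and we determine when the first two coincide.

Strict local martingales are a known cause of non-attainment \cite{CH,BKX}, and affine examples with jumps are given in \cite{KR}. We show that closedness of $\Theta$ is also equivalent to the absence of non-negative strict local martingales $F(t,X_t)$ with $F$ continuous, in the sense of Theorem \ref{thm:finite}(iv). This is a uniqueness theorem of the type proved by Widder \cite{W44} for the heat equation, and in \cite{GQSV} for a class of symmetric L\'evy operators. Our counterexample is built from the mixtures of exponentials used by Borovkov and Novikov \cite{BN}, in whose first passage identities the blow-up of the moment generating function already appears as a hypothesis. The main work here is to show that there is no other obstruction. We prove that the reward which escapes through large positive jumps is an absolutely monotone function of the starting point, and hence a mixture of exponentials. Such a conclusion is familiar for positive harmonic functions of L\'evy processes, see \cite{GK}. We reach it by moving the time of one large jump. Perturbation of jump times is a known tool for proving absolute continuity \cite{CP}.

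On the infinite interval, \cite{PS16} assumes that $\mu(f)<0$ and that $\sup_{t\ge0}g^+(X_t)$ is integrable. By the ergodic theorem, the latter forces $g$ to be bounded from above on the support of $\mu$. We replace it by a first moment condition, an analogue of the one that suffices for independent offers \cite{FK}, and show that the replacement is valid exactly when $\Theta$ is closed. This result concerns finiteness and attainment, not continuity. It holds for $\mu$-almost all starting points, and for all of them if $L$ has a Gaussian component.

Section \ref{sec:prelim} fixes the notation and collects basic facts. Section \ref{sec:finite} treats the finite interval and Section \ref{sec:infinite} the infinite one.

\section{Preliminaries}\label{sec:prelim}

Stopping times refer to the usual augmentation $(\ef_t)$ of the filtration generated by $L$. We write $\varsigma^2$ for the variance of the Gaussian part of $L_1$, and $P_t$ for the semigroup of $X$. Put
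\[
M_{t,s}=\int_{(t,s]}e^r\,dL_r,\qquad t\le s.
\]
The solution of \eqref{eqn:OU} starting from $x$ is $X^x_t=e^{-t}(x+M_{0,t})$, so all starting points are realised on one probability space. The operators $P_t$ preserve continuous functions vanishing at infinity, and $X$ is quasi left-continuous. The process $Y_t=e^tX_t$ has independent increments. The symbol $\ee^{t,y}$ indicates that $Y_s=y+M_{t,s}$ for $s\ge t$, so that $\ee^x=\ee^{0,x}$.

We shall refer to two conditions on the noise.
\begin{description}
\item[(E)] The interval $\Theta$ defined in \eqref{eqn:Theta} is a closed subset of $\er$.
\item[(I)] $\int_{|z|>1}\log|z|\,\nu(dz)<\infty$.
\end{description}
Under (I), the law of $X_t$ converges weakly from every starting point to the invariant law $\mu$ \cite[Theorem 17.5]{Sato}. Condition (I) is not needed in Section \ref{sec:finite}. Note that $0\in\Theta$.

\begin{lemma}\label{lem:Theta}
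For $t>0$, the quantity $\Lambda_t(\theta)=\ee\{e^{\theta M_{0,t}}\}$ is finite if and only if $\theta e^t\in\Theta$. Under {\rm(I)}, $\int e^{\theta x}\mu(dx)$ is finite if and only if $\theta\in\Theta$.
\end{lemma}
\begin{proof}
The law of $e^{-t}M_{0,t}$ is infinitely divisible. Its L\'evy measure is the image of $\nu(dz)dr$, $0<r<t$, under $(z,r)\mapsto e^{-r}z$. The same holds for $\mu$ with $t=\infty$ \cite[Section 17]{Sato}. An infinitely divisible law integrates $e^{\theta x}$ if and only if its L\'evy measure does so outside $[-1,1]$ \cite[Theorem 25.17]{Sato}. For $\theta>0$ this condition reads
\[
\int_{z>1}\int_{1\vee ze^{-t}}^{z}e^{\theta v}\,\frac{dv}{v}\,\nu(dz)<\infty .
\]
For every $t\in(0,\infty]$ the inner integral is asymptotic to $e^{\theta z}/(\theta z)$ as $z\to\infty$. The case $\theta<0$ is symmetric.
\end{proof}

We use the following classical facts, which are contained in \cite[Section 3]{PS16}. If $g$ is bounded, then $(t,x)\mapsto w_t(x)$ is continuous, the process $\int_0^tf(X_s)ds+w_{T-t}(X_t)$ is a supermartingale, and
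\begin{equation}\label{eqn:tauT}
\tau_T=\inf\{t\le T:\ g(X_t)\ge w_{T-t}(X_t)\}
\end{equation}
is optimal. Consequently, this supermartingale stopped at $\tau_T$ is a martingale.

For a continuous function $G\ge0$ let
\[
V_tG(x)=\sup_{\tau\le t}\ee^x\{G(X_\tau)\}.
\]
Since $V_t(G\wedge n)$ increases to $V_tG$, the facts above give
\begin{equation}\label{eqn:dpp}
\ee^x\{V_sG(X_\tau)\}\le V_{t+s}G(x)\qquad\text{for }\tau\le t.
\end{equation}

Fix $T>0$. We call a function $u:[0,T]\times\er\to[0,\infty)$ \emph{excessive} if it is the increasing limit of bounded continuous functions $u_n\ge0$ with $\ee^{t,y}\{u_n(s,Y_s)\}\le u_n(t,y)$ for $t\le s\le T$. An excessive function is thus finite everywhere, but it is not assumed to be locally bounded. The main example is $u(t,y)=V_{T-t}G(e^{-t}y)$ when $V_TG$ is finite. We write $U_s=u(s,Y_s)$ for $s\le T$ and $U_s=0$ for $s\in(T,\infty]$. Optional sampling and the maximal inequality pass from $u_n$ to $u$. For stopping times $t\le\sigma\le\tau$ and $\ve>0$, they read
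\begin{equation}\label{eqn:sampling}
\ee^{t,y}\{U_\tau|\ef_\sigma\}\le U_\sigma,\qquad \prob^{t,y}\Big\{\sup_{s\ge t}U_s>\ve\Big\}\le\frac{u(t,y)}{\ve}.
\end{equation}

\begin{lemma}\label{lem:ac}
For $t<s$ the law of $M_{t,s}$ has a non-zero absolutely continuous part, and it is absolutely continuous if $\varsigma>0$ or $\nu$ is infinite. If $u$ is excessive, then $u(t,\cdot)$ is locally integrable for every $t\in(0,T]$.
\end{lemma}
\begin{proof}
The first assertion is clear if $\varsigma>0$. Otherwise, consider the jumps of $L$ in $(t,s]$ of modulus greater than $\delta>0$. Given their number, their sizes $z_i$ and the rest of $L$, their unordered times $r_i$ are independent and uniform. If there is at least one such jump, $\sum_ie^{r_i}z_i$ has a density. This event has positive probability for small $\delta$, and its probability tends to one as $\delta\to0$ when $\nu$ is infinite.

The convolution of two bounded integrable functions is continuous. Hence the law of $M_{0,t}=M_{0,t/2}+M_{t/2,t}$ dominates $c>0$ times the Lebesgue measure on some open interval $I$. It follows that $c\int_Iu(t,x+v)dv\le u(0,x)<\infty$ for every $x$.
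\end{proof}

\section{Optimal stopping on a finite interval with a finite value}\label{sec:finite}

Our only integrability assumption on the reward is the following.
\begin{description}
\item[$(F)_T$] $V_T|g|(x)<\infty$ for every $x\in\er$.
\end{description}
For $g$ bounded from below, $(F)_T$ is equivalent to finiteness of $w_T$.

\begin{theorem}\label{thm:finite}
For every $T>0$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] Condition {\rm(E)} holds.
\item[(ii)] For every continuous $g$ satisfying $(F)_T$ and every $x$, the family $\{g(X_\tau):\tau\le T\}$ is $\prob^x$-uniformly integrable.
\item[(iii)] For every such $g$, every bounded continuous $f$ and every $x$, the value $w_T(x)$ is attained.
\item[(iv)] If $F:[0,T]\times\er\to[0,\infty)$ is continuous and $(F(t+s,X_s))_{s\le T-t}$ is a $\prob^x$-local martingale for every $(t,x)$, then all these processes are martingales.
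\end{enumerate}
When they hold, the smallest optimal stopping time in {\rm(iii)} is $\tau_T$ from \eqref{eqn:tauT}.
\end{theorem}

The theorem is proved after Proposition \ref{prop:counter}. For the process started at time $t$ let $\sigma_R=\inf\{s\ge t:|Y_s|\ge R\}$. Given an excessive function $u$, put
\[
\ell(t,y)=\lim_{R\to\infty}\ee^{t,y}\{U_{\sigma_R}\}.
\]
By \eqref{eqn:sampling} the limit is decreasing and $\ell\le u$. The function $\ell$ is the part of $u$ that escapes to infinity, and we want to show that $\ell(0,\cdot)=0$ under (E). We deal with bounded jumps and with large jumps separately.

\begin{lemma}\label{lem:bounded}
If $\nu$ has bounded support, then $\ell(0,\cdot)=0$ for every excessive function $u$.
\end{lemma}
\begin{proof}
Let $c$ bound the jumps of $Y$ on $[0,T]$. Fix $t\in(0,T)$ and a smooth function $\varphi\ge0$ with compact support. Choose a continuous function $\bar\varphi$ with compact support such that
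\[
\bar\varphi(y)\ge\varphi(y)+|\varphi'(y-z)|\qquad\text{for } y\in\er,\ |z|\le c.
\]
Let $\eta_R=\inf\{s\ge t:|M_{t,s}|\ge R\}$. This time does not depend on the starting point.

\emph{Step 1.} We show that there is a constant $C$ such that, for all $R>0$, $s\in[t,T]$ and bounded continuous $a\ge0$,
\begin{equation}\label{eqn:weight}
R\int\varphi(y)\,\ee^{t,y}\{\ind{\eta_R\le s}a(Y_s)\}dy\le C\int\bar\varphi(y)\,\ee^{t,y}\{a(Y_s)\}dy .
\end{equation}
For $r\in[t,s]$ put $p(r,m)=\int\varphi(y)\ee\{a(y+m+M_{r,s})\}dy$, and define $\bar p$ in the same way from $\bar\varphi$. Both $p(r,M_{t,r})$ and $\bar p(r,M_{t,r})$ are bounded martingales. The function $p(s,\cdot)$ is smooth with bounded derivatives, so $p$ is a classical solution of $(\partial_r+\cA_r)p=0$. Here
\[
\cA_r\phi(m)=e^r\ee\{L_1\}\phi'(m)+\tfrac12\varsigma^2e^{2r}\phi''(m)+\int\big(\phi(m+e^rz)-\phi(m)-e^rz\phi'(m)\big)\nu(dz).
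\]
Moving the derivative onto $\varphi$ shows that $|\partial_mp(r,m+z)|\le\bar p(r,m)$ for $|z|\le c$. Also $p\le\bar p$. The function $\chi(m)=\sqrt{1+m^2}$ has $|\chi'|,|\chi''|\le1$. Therefore
\begin{align*}
(\partial_r+\cA_r)(p\chi)(r,m)
&=p(r,m)\cA_r\chi(m)+\varsigma^2e^{2r}\partial_mp(r,m)\chi'(m)\\
&\quad+\int\big(p(r,m+e^rz)-p(r,m)\big)\big(\chi(m+e^rz)-\chi(m)\big)\nu(dz)\\
&\le C_1\bar p(r,m),
\end{align*}
where $C_1$ depends only on $L$ and $T$. Dynkin's formula at the time $\eta_R\wedge s$ gives
\[
R\,\ee\{\ind{\eta_R\le s}\,p(\eta_R,M_{t,\eta_R})\}\le p(t,0)+C_1\int_t^s\ee\{\bar p(r,M_{t,r})\}dr\le(1+C_1T)\bar p(t,0).
\]
By optional sampling for $p(r,M_{t,r})$, this is \eqref{eqn:weight}.

\emph{Step 2.} Suppose first that $u$ is bounded and continuous. Put $t_k=t+k(T-t)/N$ and define non-negative bounded continuous functions
\[
a_k(y)=u(t_k,y)-\ee^{t_k,y}\{U_{t_{k+1}}\}\quad(k<N),\qquad a_N(y)=u(T,y).
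\]
Then $U_{t_j}=\ee\{\sum_{k\ge j}a_k(Y_{t_k})|\ef_{t_j}\}$. Let $\eta^N$ be the first of the points $t_0,\dots,t_N$ that is not smaller than $\eta_R$, with $\eta^N=\infty$ if there is none. We obtain
\[
\ee^{t,y}\{U_{\eta^N}\}=\sum_k\ee^{t,y}\{\ind{\eta_R\le t_k}a_k(Y_{t_k})\},\qquad u(t,y)=\sum_k\ee^{t,y}\{a_k(Y_{t_k})\}.
\]
Sum \eqref{eqn:weight} over $k$ and let $N\to\infty$. By right-continuity,
\[
R\int\varphi(y)\,\ee^{t,y}\{U_{\eta_R}\}dy\le C\int\bar\varphi(y)u(t,y)dy .
\]
Monotone convergence extends this to every excessive $u$, and the right-hand side is finite by Lemma \ref{lem:ac}. Since $\sigma_{R+|y|}\ge\eta_R$, we have $\ell(t,y)\le\ee^{t,y}\{U_{\eta_R}\}$. Hence $\ell(t,\cdot)=0$ almost everywhere, for each $t\in(0,T)$.

\emph{Step 3.} For any stopping time $\kappa$, the strong Markov property and dominated convergence yield
\[
\ell(0,x)\le\limsup_{R\to\infty}\ee^x\{\ind{\sigma_R\le\kappa}U_{\sigma_R}\}+\ee^x\{\ind{\kappa\le T}\ell(\kappa,Y_\kappa)\}.
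\]
If $\varsigma>0$ or $\nu$ is infinite, take $\kappa=\ve\in(0,T)$. The second term vanishes by Step 2 and Lemma \ref{lem:ac}. For a fixed $R_0>|x|$, the first term is at most $\ee^x\{\ind{\sigma_{R_0}\le\ve}U_{\sigma_{R_0}}\}$, which tends to zero with $\ve$.

Otherwise $L$ is a compound Poisson process with drift, and we let $\kappa$ be its second jump time. On $[0,\kappa\wedge T]$ the process $Y$ is bounded by a constant, so the first term vanishes. Given $\kappa$ and the two jump sizes, the first jump time is uniform on $(0,\kappa)$. Thus $Y_\kappa$ has a conditional density given $\kappa$, and the second term vanishes too.
\end{proof}

We turn to large positive jumps. For the process started at time $t$ and $R\ge1$ let
\[
\rho_R=\inf\{s>t:\Delta L_s>R\},\qquad K_Rh(t,y)=\ee^{t,y}\{\ind{\rho_R\le T}h(\rho_R,Y_{\rho_R})\}.
\]
Let $\cH$ be the set of Borel functions $h:[0,T]\times\er\to[0,\infty)$ such that $K_Rh=h$ for all $R\ge1$. For $h\in\cH$ and $t\le s\le T$, the Markov property at time $s$ gives
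\begin{equation}\label{eqn:H}
\ee^{t,y}\{\ind{\rho_R>s}h(s,Y_s)\}=\ee^{t,y}\{\ind{s<\rho_R\le T}h(\rho_R,Y_{\rho_R})\}\le h(t,y).
\end{equation}
The next lemma is the key step. Its idea is that a higher starting point can be offset by letting a large jump occur slightly earlier.

\begin{lemma}\label{lem:monotone}
For every $h\in\cH$ and $t\in[0,T]$ there is a unique finite measure $m_t$ on $[0,\infty)$ such that
\[
h(t,y)=\int e^{\theta y}\,m_t(d\theta),\qquad y\in\er .
\]
\end{lemma}
\begin{proof}
Since $h(T,\cdot)=0$, we may assume that $t<T$. We first prove that $h(t,y+a)\ge h(t,y)$ for $a>0$. Take $R$ so large that $s_R=t+a/R<T$, and put $\lambda=\nu((R,\infty))$. Let $M'$ be obtained from $M$ by deleting the jumps of $L$ greater than $R$. It is independent of those jumps, so
\begin{equation}\label{eqn:firstjump}
h(t,y+a)=\int_{z>R}\int_t^Te^{-\lambda(r-t)}\,\ee\{h(r,y+a+e^rz+M'_{t,r})\}\,dr\,\nu(dz).
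\end{equation}
For fixed $z$ define $s=s(r)>r$ by
\[
e^sz=a+e^rz .
\]
If $s\le T$, then \eqref{eqn:H} gives $h(r,v)\ge e^{-\lambda(s-r)}\ee\{h(s,v+M'_{r,s})\}$ for every $v$. In that case the integrand in \eqref{eqn:firstjump} is at least
\[
e^{-\lambda(s-t)}\,\ee\{h(s,y+e^sz+M'_{t,s})\}.
\]
We have $dr=e^{s-r}ds\ge ds$. Moreover, $s(t)\le s_R$ and $s(T)>T$, so the range of $s$ covers $[s_R,T]$. Changing variables, and then using \eqref{eqn:H} twice together with $\rho_1\le\rho_R$, we get
\begin{align*}
h(t,y+a)&\ge\ee^{t,y}\{\ind{s_R<\rho_R\le T}h(\rho_R,Y_{\rho_R})\}
=\ee^{t,y}\{\ind{\rho_R>s_R}h(s_R,Y_{s_R})\}\\
&\ge\ee^{t,y}\{\ind{\rho_1>s_R}h(s_R,Y_{s_R})\}
=\ee^{t,y}\{\ind{s_R<\rho_1\le T}h(\rho_1,Y_{\rho_1})\}.
\end{align*}
As $R\to\infty$, the last expression increases to $K_1h(t,y)=h(t,y)$.

The operators $K_R$ are linear and commute with translations in $y$. Hence the non-negative function $\Delta_ah(t,y)=h(t,y+a)-h(t,y)$ again belongs to $\cH$. By induction, $\Delta_{a_1}\cdots\Delta_{a_k}h\ge0$ for all positive $a_1,\dots,a_k$. In particular, $h(t,\cdot)$ is monotone and midpoint convex, hence continuous, and $v\mapsto h(t,y_0-v)$ is completely monotone on $[0,\infty)$ for every $y_0$. By Bernstein's theorem \cite[Chapter IV]{W41}, such a function is the Laplace transform of a unique finite measure on $[0,\infty)$. Uniqueness makes the representations for different $y_0$ consistent.
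\end{proof}

\begin{lemma}\label{lem:large}
Under {\rm(E)}, $\lim_{R\to\infty}\ee^x\{U_{\rho_R}\}=0$ for every excessive $u$ and every $x$.
\end{lemma}
\begin{proof}
By \eqref{eqn:sampling}, $K_Ru$ decreases to a function $h\le u$. For $R'>R$, the strong Markov property at $\rho_R$ gives
\[
K_{R'}u(t,y)=\ee^{t,y}\Big\{\ind{\rho_R\le T}\Big(\ind{\Delta L_{\rho_R}>R'}U_{\rho_R}+\ind{\Delta L_{\rho_R}\le R'}K_{R'}u(\rho_R,Y_{\rho_R})\Big)\Big\}.
\]
The integrand is dominated by $U_{\rho_R}$. Letting $R'\to\infty$ shows that $h\in\cH$. We have to prove that $h(0,\cdot)=0$.

Fix $s\in[0,T]$. Put $h^s(t,y)=h(t,y)-\ee^{t,y}\{h(s,Y_s)\}$ for $t\le s$, and $h^s(t,y)=0$ for $t>s$. Letting $R\to\infty$ in \eqref{eqn:H} shows that $h^s\ge0$. For $t\le s$, the strong Markov property and \eqref{eqn:H} give
\[
K_Rh^s(t,y)=\ee^{t,y}\big\{\ind{\rho_R\le s}\big(h(\rho_R,Y_{\rho_R})-h(s,Y_s)\big)\big\}=h^s(t,y).
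\]
So $h^s\in\cH$. With the measures $m_t$ that represent $h$, we have
\[
\int e^{\theta y}m_0(d\theta)=h^s(0,y)+\int e^{\theta y}\Lambda_s(\theta)m_s(d\theta).
\]
Lemma \ref{lem:monotone} applied to $h^s$, and uniqueness of Laplace transforms, now imply $\Lambda_sm_s\le m_0$. In particular, $m_s$ is carried by $\{\Lambda_s<\infty\}$. Consequently,
\[
h(s,Y_s)\le\int\cE^\theta_s\,m_0(d\theta),\qquad\text{where }\cE^\theta_s=\frac{e^{\theta Y_s}}{\Lambda_s(\theta)}\text{ and }\frac1\infty=0 .
\]

It is here that we use (E). By Lemma \ref{lem:Theta}, the set $\{s\in[0,T]:\Lambda_s(\theta)<\infty\}$ is a \emph{closed} interval $[0,r_\theta]$, possibly reduced to a point. The process $\cE^\theta$ is a martingale on $[0,r_\theta]$ and vanishes on $(r_\theta,T]$. Therefore
\[
h(0,x)=K_Rh(0,x)\le\int\ee^x\{\ind{\rho_R\le r_\theta}\cE^\theta_{r_\theta}\}\,m_0(d\theta).
\]
As $R\to\infty$ the integrand tends to zero. It is bounded by the $m_0$-integrable function $e^{\theta x}$, so $h(0,x)=0$.
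\end{proof}

\begin{prop}\label{prop:noescape}
Under {\rm(E)}, every excessive function $u$ satisfies
\[
\lim_{R\to\infty}\sup_{\tau\le T}\ee^x\{\ind{|X_\tau|\ge R}U_\tau\}=0,\qquad x\in\er.
\]
\end{prop}
\begin{proof}
If $|X_\tau|\ge R$, then $\sigma_R\le\tau$. By \eqref{eqn:sampling}, it suffices to prove that $\ell(0,x)=0$.

Let $\rho$ be the time of the first jump of $L$ of modulus greater than $N$. Lemma \ref{lem:large}, applied to $L$ and to $-L$, shows that $\ee^x\{U_\rho\}\to0$ as $N\to\infty$. Delete the jumps of modulus greater than $N$ from $L$, and mark the resulting objects with a prime. For large $N$ the process $L'$ is not deterministic. The time $\rho$ is independent of $L'$ and exponential with rate $\lambda=\nu(\{|z|>N\})$, and $Y=Y'$ before $\rho$. Splitting according to whether $\sigma_R\ge\rho$ or not, we obtain
\[
\ee^x\{U_{\sigma_R}\}\le\ee^x\{U_\rho\}+\ee^x\big\{\ind{\sigma'_R\le T}\,e^{-\lambda\sigma_R'}u(\sigma'_R,Y'_{\sigma'_R})\big\}.
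\]
The approximations of $u$ satisfy $e^{-\lambda(s-t)}\ee\{u_n(s,y+M'_{t,s})\}\le\ee\{u_n(s,y+M_{t,s})\}\le u_n(t,y)$. Thus $e^{-\lambda t}u(t,y)$ is excessive for $Y'$, and by Lemma \ref{lem:bounded} the last term tends to zero as $R\to\infty$. It remains to let $N\to\infty$.
\end{proof}

Suppose now that (E) fails. Replacing $L$ by $-L$ if necessary, we may assume that $\theta_+=\sup\Theta$ lies in $(0,\infty)$ and does not belong to $\Theta$. For $0<\theta<\theta_+$ the expectation $\ee\{e^{\theta L_1}\}$ is finite. Let $\Phi$ be a primitive of $\theta^{-1}\log\ee\{e^{\theta L_1}\}$ on $(0,\theta_+)$. Then
\begin{equation}\label{eqn:Phi}
\log\Lambda_t(\theta)=\Phi(\theta e^t)-\Phi(\theta)\qquad\text{for }0<\theta e^t<\theta_+ .
\end{equation}
Since $\Lambda_1(\theta_+/e)=\infty$, Fatou's lemma shows that $\Phi(\theta)\to\infty$ as $\theta\uparrow\theta_+$. The reward below is a truncated form of the functions in \cite[Section 2]{BN}.

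\begin{prop}\label{prop:counter}
In this situation statement {\rm(iv)} of Theorem \ref{thm:finite} fails. Moreover, for $\theta_0=\theta_+/2$, $f=0$ and
\begin{equation}\label{eqn:g}
g(x)=\int_{\theta_0}^{\theta_+}e^{\theta x-\Phi(\theta)}\,\frac{d\theta}{\theta},
\end{equation}
the value function is
\begin{equation}\label{eqn:wT}
w_T(x)=\int_{\theta_0e^{-T}}^{\theta_+}e^{\theta x-\Phi(\theta)}\,\frac{d\theta}{\theta}<\infty ,
\end{equation}
and it is not attained for any $x\in\er$ and $T>0$.
\end{prop}
\begin{proof}
For $\theta\in(0,\theta_+)$ let $r_\theta=\log(\theta_+/\theta)$. Put $F_\theta(t,x)=\exp(\theta e^tx-\Phi(\theta e^t))$ for $t<r_\theta$, and $F_\theta(t,x)=0$ for $t\ge r_\theta$. The function $F_\theta$ is continuous. By \eqref{eqn:Phi}, $N^\theta_t=F_\theta(t,X_t)$ is a positive martingale on $[0,r_\theta)$, and hence a supermartingale on $[0,\infty)$.

For $R>0$ let $\kappa_R=\inf\{t:X_t\ge R\}$. For a bounded stopping time $\tau\le\kappa_R$ and $t<r_\theta$,
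\[
N^\theta_0=\ee^x\{\ind{\tau\le t}N^\theta_\tau\}+\ee^x\{\ind{\tau>t}N^\theta_t\}.
\]
The last term is at most $\exp(\theta_+R-\Phi(\theta e^t))$, which tends to zero as $t\uparrow r_\theta$. Hence $\ee^x\{N^\theta_\tau\}=N^\theta_0$, and $N^\theta$ is a local martingale. Since $F_\theta(t+s,\cdot)=F_{\theta e^t}(s,\cdot)$ for $t<r_\theta$, the function $F_\theta$ with $\theta=\theta_+e^{-T}$ contradicts (iv).

A change of variables gives $g(X_t)=\int_{\theta_0e^{-t}}^{\theta_+}N^\theta_t\,d\theta/\theta$. With $t_\theta=\log(\theta_0/\theta)$, we get for $\tau\le T$
\begin{equation}\label{eqn:mixture}
\ee^x\{g(X_\tau)\}=\int_{\theta_0e^{-T}}^{\theta_+}\Big(\ee^x\{N^\theta_\tau\}-\ee^x\{\ind{\tau<t_\theta}N^\theta_\tau\}\Big)\frac{d\theta}{\theta}.
\end{equation}
The integrand lies between $0$ and $N_0^\theta$, which gives the upper bound in \eqref{eqn:wT}. Take $\tau=\kappa_R\wedge T$. The first expectation in the integrand equals $N_0^\theta$. The second one vanishes for $\theta\ge\theta_0$. For $\theta_0e^{-T}<\theta<\theta_0$ we have $0<t_\theta<T\wedge r_\theta$, so it equals $\ee^x\{\ind{\kappa_R<t_\theta}N^\theta_{t_\theta}\}$ and tends to zero as $R\to\infty$. This proves \eqref{eqn:wT}.

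If $\tau$ is optimal, the integrand in \eqref{eqn:mixture} equals $N^\theta_0$ for almost all $\theta$. Then $\prob^x\{\tau<t_\theta\}=0$ for almost all $\theta\in(\theta_0e^{-T},\theta_0)$, so $\tau=T$ almost surely. But for $\tau=T$ the integrand vanishes when $\theta>\theta_+e^{-T}$, a contradiction.
\end{proof}

For instance, if $L$ is a compound Poisson process with rate $\lambda$ and standard exponential jumps, then $\Theta=(-\infty,1)$ and one may take $g(x)=\int_{1/2}^1e^{\theta x}(1-\theta)^\lambda\,d\theta/\theta$.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
By Proposition \ref{prop:counter}, each of (iii) and (iv) implies (i).

Assume (i). The function $u(t,y)=V_{T-t}|g|(e^{-t}y)$ is excessive and $|g(X_\tau)|\le U_\tau$. As $g$ is locally bounded, Proposition \ref{prop:noescape} gives (ii). In (iv), the processes in question are supermartingales, so $u(t,y)=F(t,e^{-t}y)$ is excessive with $u_n=u\wedge n$. The same argument shows that $F(s,X_s)$ is of class (D) on $[0,T]$, and hence a martingale. Other starting times follow by time homogeneity.

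It remains to deduce from (ii) that $\tau_T$ is the smallest optimal stopping time. We follow the truncation scheme of \cite{PS16}. Let $g_n=(g\wedge n)\vee(-n)$ and
\[
G_n=|g-g_n|=(|g|-n)^+ .
\]
Let $w^n_t$ and $\tau^n$ be the value function and the stopping time \eqref{eqn:tauT} for $g_n$. Then $|w_t-w^n_t|\le V_tG_n$, and $V_TG_n\downarrow0$ pointwise by (ii). Put $D^n_t=V_{T-t}G_n(X_t)$. From \eqref{eqn:sampling} and monotonicity in $n$,
\begin{equation}\label{eqn:D}
\sup_{\tau\le T}\ee^x\{D^n_\tau\}\le V_TG_n(x)\to0,\qquad\sup_{t\le T}D^n_t\to0\quad\prob^x\text{-a.s.}
\end{equation}
Let $S_t=w_{T-t}(X_t)-g(X_t)\ge0$, and define $S^n$ in the same way from $g_n$. Since $|S-S^n|\le2D^n$, the process $S$ is almost surely right-continuous. Passing to the limit in the supermartingale inequality for $g_n$ gives
\begin{equation}\label{eqn:gap}
J(x,\tau)+\ee^x\{S_\tau\}\le w_T(x),\qquad\tau\le T.
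\end{equation}

Put $\tau_\ve=\inf\{t:S_t\le\ve\}$ and $\kappa_n=\tau^n\wedge\tau_\ve$. Then $S^n_{\kappa_n}\le\ve+2D^n_{\kappa_n}$, so the martingale property up to $\tau^n$ yields
\[
w^n_T(x)=\ee^x\Big\{\int_0^{\kappa_n}f(X_s)ds+g_n(X_{\kappa_n})+S^n_{\kappa_n}\Big\}\le J(x,\kappa_n)+\ve+3V_TG_n(x).
\]
As $S_{\tau^n}\le2D^n_{\tau^n}$, almost surely $\kappa_n=\tau_\ve$ for all large $n$. By (ii) we obtain $w_T(x)\le J(x,\tau_\ve)+\ve$. When $\ve\downarrow0$, the times $\tau_\ve$ increase to some $\tilde\tau\le\tau_T$. Quasi left-continuity and (ii) show that $\tilde\tau$ is optimal. By \eqref{eqn:gap}, every optimal $\tau$ satisfies $S_\tau=0$, and so $\tau\ge\tau_T$. In particular $\tilde\tau=\tau_T$.
\end{proof}

\begin{remark}\label{rem:cauchy}
Statement (ii) cannot be strengthened to integrability of the supremum, so Theorem \ref{thm:finite} covers rewards that violate $(B)_T$. Let $L$ be the standard Cauchy process. Then $\Theta=\{0\}$, and the transition density $p_t(x,\cdot)$ is the Cauchy density with centre $e^{-t}x$ and scale $1-e^{-t}$. For $n\ge1$ put $q_n(x)=\int_0^\infty e^{-t}p_t(x,n)dt$. This function is continuous away from $n$, is at most $1$ on $[1-n,n-1]$, and satisfies $e^{-t}P_tq_n\le q_n$.

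In the following estimates $\ve$ is small and the constants may depend on $n$. On $I_\ve=[n-\ve,n+\ve]$ we have $p_t(\cdot,n)\ge c/t$ for $\ve\le t\le1$, so $q_n\ge c\log(1/\ve)$ there. The expected time spent in $I_\ve$ before time $1/n$ is at least $c\ve$ from the origin, and at most $C\ve\log(1/\ve)$ from any point. Hence $I_\ve$ is hit from the origin by time $1/n$ with probability at least $c'/\log(1/\ve)$. It follows that $\ee^0\{\sup_{t\le1/n}q_n(X_t)\}=\infty$.

Choose $k_n$ with $\ee^0\{\sup_{t\le1/n}q_n(X_t)\wedge k_n\}\ge n2^n$, and put $g=\sum_n2^{-n}(q_n\wedge k_n)$. Then $g$ is continuous and $V_Tg\le e^Tg$, while $\ee^0\{\sup_{t\le T}g(X_t)\}=\infty$ for every $T>0$.
\end{remark}

Continuity of the value function requires a locally uniform version of (ii). We obtain it under an additional condition on the noise, and we do not know whether this condition can be removed.
\begin{description}
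\item[(R)] Either $\varsigma>0$, or $L$ has paths of bounded variation.
\end{description}

\begin{theorem}\label{thm:cont}
Assume {\rm(E)}, {\rm(R)} and $(F)_T$. Then for every $t<T$ and every compact set $\Gamma$,
\[
\lim_{n\to\infty}\sup_{x\in\Gamma}\sup_{\tau\le t}\ee^x\{|g(X_\tau)|\ind{|g(X_\tau)|>n}\}=0,
\]
that is, assumption $(B')_t$ of \cite{PS16} holds. The function $(t,x)\mapsto w_t(x)$ is continuous on $[0,T)\times\er$.
\end{theorem}
\begin{proof}
Fix $\delta>0$ with $t+\delta<T$. We claim that there are constants $C,R$ such that every continuous $G\ge0$ vanishing on $[-R,R]$ satisfies
\begin{equation}\label{eqn:harnack}
V_tG(x)\le C\int_{-e^t}^{e^t}V_{t+\delta}G(x+a)\,da,\qquad x\in\Gamma .
\end{equation}
Let $\cR_y$ be the range of $\xi^y_s=y(e^s-1)-M_{0,s}$ over $s\in[0,\delta]$. The process $X^{y+a}$ visits $y$ by time $\delta$ if and only if $a\in\cR_y$. By \eqref{eqn:dpp}, $V_{r+\delta}G(y+a)\ge\prob\{a\in\cR_y\}V_rG(y)$ for $r\ge0$. Let $\pi(y)$ be the expected Lebesgue measure of $\cR_y\cap[-1,1]$. Integration in $a$ gives
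\begin{equation}\label{eqn:hit}
\pi(y)V_rG(y)\le\int_{-1}^1V_{r+\delta}G(y+a)\,da .
\end{equation}

Let $\varsigma>0$. By the occupation times formula for semimartingales \cite[Section IV.7]{Protter}, the image of $\varsigma^2e^{2s}ds$ under $\xi^0$ is almost surely absolutely continuous. It charges $\cR_0\cap[-1,1]$, so this set has positive Lebesgue measure. By the Cameron--Martin theorem, $\xi^y$ has the law of $\xi^0$ under a measure whose density is positive and continuous in $y$. Thus $\pi$ is positive and, by Fatou's lemma, lower semicontinuous. So \eqref{eqn:harnack} follows from \eqref{eqn:hit} with $r=t$.

Now let $L_s=bs+\sum_{r\le s}\Delta L_r$ have bounded variation. Choose $\delta'\in(0,\delta]$ such that the event $\{\sum_{r\le\delta'}e^r|\Delta L_r|\le1/2\}$ has probability at least $1/2$. Choose $R$ with $(R-|b|)(e^{\delta'}-1)\ge2$. On that event, for $y\ge R$, the path $\xi^y$ passes from $0$ to a level above $1$ by time $\delta'$. The levels that it jumps over on the way have total measure at most $1/2$. Hence $\pi(y)\ge1/4$, and the same holds for $y\le-R$. By \eqref{eqn:hit} with $r=0$, we have $G(y)\le4\int_{-1}^1V_\delta G(y+a)da$ for all $y$. Since $X^{x+a}_\tau=X^x_\tau+e^{-\tau}a$, it follows for $\tau\le t$ that
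\[
G(X^x_\tau)\le4\int_{-e^t}^{e^t}V_\delta G(X_\tau^{x+a})\,da .
\]
Taking expectations and using \eqref{eqn:dpp} proves \eqref{eqn:harnack}.

For large $n$ we may apply \eqref{eqn:harnack} to $G_n=(|g|-n)^+$. The functions $V_{t+\delta}G_n$ tend to zero pointwise by Theorem \ref{thm:finite}. They are dominated by $V_{t+\delta}|g|$, which is locally integrable by Lemma \ref{lem:ac}. Hence $V_tG_n\to0$ uniformly on $\Gamma$. The first assertion follows because $|g|\ind{|g|>2n}\le2G_n$. The second follows because the continuous functions $w^n$ converge to $w$ uniformly on $[0,t]\times\Gamma$.
\end{proof}

\section{Optimal stopping on the infinite interval under a first moment condition}\label{sec:infinite}

In this section we assume (I). As observed in \cite{PS16}, $w=\sup_Tw_T$. We impose the following condition on the reward.
\begin{description}
\item[(M)] $(F)_T$ holds for every $T>0$, and $\mu(V_1|g|)<\infty$.
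\end{description}
The second requirement says that the problem with reward $|g|$ and unit horizon has a finite value when the process is stationary. A stopping time is called optimal for $w(x)$ if it attains the supremum in \eqref{eqn:values}. Put
\[
\tau^*=\inf\{t\ge0:\ g(X_t)\ge w(X_t)\}.
\]

\begin{theorem}\label{thm:infinite}
Assume {\rm(I)}.
\begin{enumerate}
\item[(a)] Let {\rm(E)} and {\rm(M)} hold, and let $\mu(f)<0$. Then for $\mu$-almost every $x$ we have $w(x)<\infty$ and $\ee^x\{\tau^*\}<\infty$, and $\tau^*$ is optimal. If $\varsigma>0$, this holds for every $x$.
\item[(b)] If {\rm(E)} fails, there is a smooth positive $g$ satisfying {\rm(M)} such that $w\equiv\infty$ for every constant running reward $f\in(-1,0)$.
\end{enumerate}
\end{theorem}

We need one lemma. It is a standard consequence of Hopf's maximal inequality, and we include the argument, which follows Garsia \cite{Ga}.

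\begin{lemma}\label{lem:hopf}
Let $\phi:\er\to\er$ be a $\mu$-integrable Borel function which is bounded from below and has $\mu(\phi)<0$. Put $\gamma(x)=\sup_N\ee^x\{\sum_{k=0}^{N-1}\phi(X_k)\}$, where $N$ runs over bounded integer-valued stopping times. Then $\gamma<\infty$ $\mu$-almost everywhere.
\end{lemma}
\begin{proof}
By backward induction, $\gamma$ is the increasing limit of the $\mu$-integrable functions $\gamma_0=0$, $\gamma_{j+1}=(\phi+P_1\gamma_j)^+$. Invariance of $\mu$ gives
\[
\mu(\gamma_j)\le\mu(\gamma_{j+1})\le\int_{\{\gamma_{j+1}>0\}}\phi\,d\mu+\mu(\gamma_j).
\]
Hence $\int_{\{\gamma>0\}}\phi\,d\mu\ge0$, which forces $\mu(\{\gamma=0\})>0$. Let $A=\{\gamma<\infty\}$. Since $P_1\gamma\le\gamma-\phi$, we have $P_k1_A=1$ on $A$ for every integer $k\ge1$. On the other hand, $P_k\psi\to\mu(\psi)$ in $L^1(\mu)$ for bounded continuous $\psi$, and by density for all $\psi\in L^1(\mu)$. As $\mu(A)>0$, we conclude that $\mu(A)=1$.
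\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
(a) Let $c=-\mu(f)/2$. Call a point $x$ \emph{regular} if it has the following two properties.
\begin{enumerate}
\item[(P1)] The quantity $J(x,\tau)+c\,\ee^x\{\tau\}$ is bounded from above over bounded stopping times $\tau$.
\item[(P2)] For every integrable stopping time $\sigma$, the family $\{g(X_\tau):\tau\le\sigma\}$ is $\prob^x$-uniformly integrable.
\end{enumerate}

\emph{Step 1: almost every point is regular.} Let $G_n=(|g|-n)^+$. By Theorem \ref{thm:finite}, $V_1G_n\downarrow0$ pointwise, so by (M) we can fix $n$ with $\mu(V_1G_n)<c$. For every finite stopping time $\tau$ and every $m$, conditioning at integer times gives
\begin{equation}\label{eqn:blocks}
\ee^x\{G_m(X_\tau)\}\le\sum_{k\ge0}\ee^x\{\ind{\tau\ge k}G_m(X_{\tau\wedge(k+1)})\}\le\ee^x\Big\{\sum_{0\le k\le\tau}V_1G_m(X_k)\Big\}.
\end{equation}
Apply Lemma \ref{lem:hopf} to $\phi=\int_0^1P_sf\,ds+V_1G_n+c$. For bounded $\tau$, the choice $N=\lfloor\tau\rfloor+1$ gives
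\begin{equation}\label{eqn:budget}
\ee^x\Big\{\int_0^\tau f(X_s)ds+\sum_{0\le k\le\tau}V_1G_n(X_k)+c\tau\Big\}\le\gamma(x)+\|f\| .
\end{equation}
Let $\gamma(x)<\infty$. Since $g\le n+G_n$, inequalities \eqref{eqn:blocks} and \eqref{eqn:budget} imply (P1). If $\sigma$ is integrable, apply \eqref{eqn:budget} to $\sigma\wedge T$ and let $T\to\infty$. This shows that $\sum_{k\le\sigma}V_1G_n(X_k)$ is integrable. By \eqref{eqn:blocks} and dominated convergence, $\sup_{\tau\le\sigma}\ee^x\{G_m(X_\tau)\}\to0$ as $m\to\infty$, which is (P2).

\emph{Step 2: if $\varsigma>0$, every point $y$ is regular.} In this case $\mu$ has a strictly positive density. We saw in the proof of Theorem \ref{thm:cont} that $\pi(y)>0$, where we now take $\delta=1$. So there is a regular point $x$ from which the hitting time $\eta$ of $y$ satisfies $\alpha=\prob^x\{\eta\le1\}>0$. Given a stopping time $\tau$ for the process started at $y$, define $\tau'$ for the process started at $x$ as follows: apply $\tau$ from time $\eta$ onwards if $\eta\le1$, and stop at time $1$ otherwise. For bounded $\tau$, the strong Markov property gives
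\[
\alpha\big(J(y,\tau)+c\,\ee^y\{\tau\}\big)\le J(x,\tau')+c\,\ee^x\{\tau'\}+\|f\|+V_1|g|(x).
\]
For finite $\tau$ it also gives $\alpha\,\ee^y\{G_m(X_\tau)\}\le\ee^x\{G_m(X_{\tau'})\}$. The map $\tau\mapsto\tau'$ preserves order, boundedness and integrability. Hence (P1) and (P2) pass from $x$ to $y$.

\emph{Step 3: optimality at a regular point $x$.} Property (P1) gives $w(x)<\infty$. By Theorem \ref{thm:finite}, $J(x,\tau_T)=w_T(x)\ge g(x)$, so (P1) also bounds $\ee^x\{\tau_T\}$ uniformly in $T$. Since $w_T$ increases to $w$, the times $\tau_T$ increase to an integrable stopping time $\tau_\infty\le\tau^*$. Quasi left-continuity and (P2) give
\[
w(x)=\lim_{T\to\infty}J(x,\tau_T)=J(x,\tau_\infty)=\lim_{T\to\infty}J(x,\tau_\infty\wedge T).
\]
Thus $\tau_\infty$ is optimal.

To identify $\tau_\infty$, fix an integer $j$. Almost surely $T-\tau_T\ge j$ for all large integers $T$, and then
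\[
w_j(X_{\tau_T})\le w_{T-\tau_T}(X_{\tau_T})=g(X_{\tau_T}).
\]
By \eqref{eqn:D}, used for all integer horizons, $w^m_j(X_t)$ converges to $w_j(X_t)$ as $m\to\infty$, almost surely uniformly on bounded time intervals. The functions $w^m_j$ are continuous, so $w_j(X_{\tau_T})\to w_j(X_{\tau_\infty})$. It follows that $w_j(X_{\tau_\infty})\le g(X_{\tau_\infty})$ for all $j$, and therefore $\tau_\infty=\tau^*$.

(b) We use the setting of Proposition \ref{prop:counter}. By invariance, the function $\log\int e^{\theta x}\mu(dx)$ satisfies \eqref{eqn:Phi}, so we may take it as $\Phi$. Let $g$ be given by \eqref{eqn:g}. Then $V_Tg$ is the right-hand side of \eqref{eqn:wT}, and $\mu(V_1g)=1+\log2$. So (M) holds. Since $e^{\theta x-\Phi(\theta)}\to1$ as $\theta\downarrow0$, we have $V_Tg(x)/T\to1$ as $T\to\infty$. For a constant $f\in(-1,0)$ this gives $w(x)\ge V_Tg(x)+fT\to\infty$.
\end{proof}

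\begin{remark}
Condition (M) holds whenever $|g|\le\Psi$ for a continuous $\mu$-integrable function $\Psi$ with $P_t\Psi\le e^{Ct}\Psi$, $C\ge0$, because then $V_T|g|\le e^{CT}\Psi$. For example, let $L$ be $\sqrt2$ times a standard Brownian motion, so that $\mu$ is the standard normal law. Take $\Psi(x)=e^{x^2/2}k(x)$ with $k(x)=(1+x^2)^{-p}$ and $p>1/2$. Then $\Psi''-x\Psi'=e^{x^2/2}(k''+xk'+k)\le C\Psi$. Theorem \ref{thm:infinite} therefore applies, from every starting point, to every continuous $g$ with $|g(x)|\le C'e^{x^2/2}(1+x^2)^{-p}$.
\end{remark}

\end{document}
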